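# Convergence without Global Optimality in $L$-Layer Infinite-Width Neural Networks under $\mu$P

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yang, Zhao and Gu (2025) show that an infinite-width network under the maximal update parametrization ($\mu$P) has linearly independent features at every finite step of training. They conclude that any convergent point of SGD is a global minimum, where convergence means that the weights stop after finitely many steps. We show that this conclusion fails for convergence in the usual sense. For every depth $L\ge2$ and every learning rate, we give an analytic activation and an open set of inputs that satisfy their assumptions, together with a periodic schedule on which SGD converges geometrically to the zero predictor, although zero loss is attainable. Small learning rates do not restore the guarantees of the kernel regime. With two hidden layers, reshuffled SGD converges to the zero predictor on parity data that the neural tangent kernel interpolates. As a consequence, no convergence rate for $\mu$P can be expressed through the conditioning of the initial tangent kernel.

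## 1 Introduction

Global convergence proofs for wide networks usually rest on a Gram matrix that stays positive definite. Under the neural tangent parametrization (NTP), this matrix does not move (Jacot et al., 2018). Under $\mu$P it moves by order one (Yang & Hu, 2021), and its behaviour over long times is poorly understood.

Chen et al. (2025) study this regime at arbitrary depth. Their Theorem 4.5 states that the features remain linearly independent at each finite time. Their Corollary 4.6 deduces that the error signal vanishes if the weights are exactly constant from some step on. Gradient methods normally approach a limit without reaching it, however, and linear independence need not survive a limit. This raises the following question:

> *If the weights of an infinite-width $\mu$P network converge under SGD, must the limit be a global minimum?*

The answer is no. Our contributions are as follows.

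- **A counterexample at every depth.** With square loss, standard initialization and generic inputs, the weights can converge while the loss tends to its initial value (Theorem 1). If the top two layers are initialized with a small constant variance factor, two samples suffice, and uniform sampling fails with probability close to one (Theorem 2).
- **A separation from NTP at small learning rates.** With two hidden layers and fixed bounded data, the network converges to the zero predictor for every ordering of the epochs (Theorem 3). On nearby generic data, $\mu$P takes arbitrarily long while NTP converges at a fixed rate (Corollary 4).
- **The statement that remains true.** In a convergent run of single-sample SGD, each sample is either fitted or loses its last-layer feature entirely (Proposition 5). The failure in Theorems 1 and 2 is therefore the only possible kind.

The examples use minibatches and activations close to the identity. They do not settle the question for full-batch descent or for $\tanh$.

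**Notation.** Hidden vectors lie in $H=\mathbb R^n$ with $\langle u,v\rangle=u^\top v/n$. Inputs lie in Euclidean $\mathbb R^d$. A superscript $*$ denotes the adjoint, and $u\otimes v$ is the map $z\mapsto\langle v,z\rangle u$. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Constants never depend on $n$. "For large $n$" means almost surely for all sufficiently large $n$.

## 2 Related Work

**Global convergence with feature learning.** In mean-field theory, convergence of the gradient flow implies global optimality under suitable assumptions. This was shown for two layers by Chizat & Bach (2018), and for three layers, in a scaling different from $\mu$P, by Pham & Nguyen (2021). Chizat et al. (2024) prove convergence of the $\mu$P gradient flow for deep linear networks. Our examples are consistent with the finite-time statements of Chen et al. (2025), and our proofs do not use those statements.

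**SGD near saddle points.** Ziyin et al. (2022) show that constant-step SGD can converge to a local maximum. Their simplest example has a scalar update factor equal to zero, and our Lemma B.1 is a matrix version of that idea. Ziyin et al. (2023) characterize the attractivity of saddles by Lyapunov exponents of the linearized dynamics. Chen, Kunin, Yamamura & Ganguli (2023) prove local attraction to sets of vanishing neurons in a diffusion model, which they call stochastic collapse. With vanishing step sizes, strict saddles are avoided (Qiu et al., 2026).

These attraction results are local or concern small models. We need all last-layer neurons of a deep, infinitely wide network to collapse together from Gaussian initialization, on data that the network can interpolate.

**Tools.** We use the balancedness identities of linear networks (Arora et al., 2018; Du et al., 2018) and a second-order expansion of an epoch, as in Smith et al. (2021).

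## 3 Preliminaries

The network has parameters $\theta=(W^1,\dots,W^L,a)$, where $a=nW^{L+1}$ is the rescaled readout. Its forward and backward passes are
$$x^0=\xi,\qquad h^l=W^lx^{l-1},\qquad x^l=\phi(h^l),\qquad f(\xi)=\langle a,x^L\rangle,$$
$$b^L=\phi'(h^L)\odot a,\qquad b^l=\phi'(h^l)\odot (W^{l+1})^*b^{l+1}.$$
In the *standard initialization*, all entries are independent. They are $\mathcal N(0,1)$ in $W^1$ and $a$, and $\mathcal N(0,1/n)$ in the other layers. Almost surely, $(W_0^1)^*W_0^1\to I$, $\|a_0\|\to1$, $f_0(\xi)\to0$, and $\|W_0^l\|\to2$ for $l\ge2$ (Geman, 1980).

The loss is $\mathcal L=\frac12\sum_i(f(\xi_i)-y_i)^2$. A *schedule* is a sequence of minibatches $\mathcal B_t$, independent of the initialization. With the $\mu$P learning rates, SGD reads
$$\theta_{t+1}=\theta_t+\eta\sum_{i\in\mathcal B_t}\big(y_i-f_t(\xi_i)\big)\nabla f_t(\xi_i),\qquad \nabla f=(b^1\otimes x^0,\dots,b^L\otimes x^{L-1},\,x^L).$$
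Here $\nabla f$ is the gradient for the norm $\|\delta\theta\|^2=\sum_l\|\delta W^l\|_F^2+\|\delta a\|^2$.

**The infinite-width limit.** We use the Master Theorem (Yang & Hu, 2021, Theorem 7.4) in the following form. Suppose $\phi'$ and $\phi''$ are bounded, and fix finitely many steps. Then the inner product of any two vectors $u,v$ computed in the same layer converges almost surely to the deterministic number $\mathbb E[Z^uZ^v]$. The random variable $Z^u$ describes a typical coordinate of $u$.

In particular, $f_t(\xi)$, $\mathcal L_t$ and $\|\theta_t-\theta_s\|$ have deterministic limits. We write the first two as $\mathring f_t(\xi)$ and $\mathring{\mathcal L}_t$. The infinite-width weights *converge* if they form a Cauchy sequence for the limiting distance.

## 4 Main Results

We first recall the hypotheses of Chen et al. (2025).

**Assumption A.** For distinct $i,j,k$, the inputs satisfy $\langle\xi_i,\xi_j\rangle\ne0$ and $|\langle\xi_i,\xi_j\rangle|\ne|\langle\xi_i,\xi_k\rangle|$.

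**Assumption B.** The activation is $C^2$ with $\phi'$ and $\phi''$ bounded, and the level sets of $\phi$ and $\phi'$ are countable. It is also GOOD, which means two things:

- $\sum_i a_i\phi(b_ix+c_i)$ is nonconstant whenever the $|b_i|$ are distinct and some $a_ib_i\neq0$;
- no product $(r_1+\phi)(r_2+\phi')$ with $r_1,r_2\in\mathbb R$ is almost everywhere constant.

Assumption A holds on an open dense set of inputs. For $0<\varepsilon\le\frac12$, let $\Phi_\varepsilon$ be the class of $C^2$ functions with bounded $\phi''$, $\phi(0)=0$ and $\sup|\phi'-1|\le\varepsilon$. It contains
$$\phi_\varepsilon(x)=x+\varepsilon(1-\cos x),$$
which satisfies Assumption B (Appendix D).

**Definition (Collapse).** A schedule *collapses* the network if there are $C<\infty$ and $\rho<1$ such that, for large $n$,
$$\|\theta_{t+1}-\theta_t\|+\|a_t\|\le C\rho^t\qquad\text{for all }t\ge0.$$

This bound passes to infinite width at each $t$. Collapse therefore implies that the infinite-width weights converge, that $\mathring f_t(\xi)\to0$ for every $\xi$, and that $\mathring{\mathcal L}_t\to\mathring{\mathcal L}_0$.

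**Theorem 1.** *Fix $L\ge2$ and $\eta>0$, use the standard initialization, and let $m=L+4$. There are $\varepsilon>0$, labels $(y,y,0,\dots,0)$ with $y>0$, and a nonempty open set of inputs $(\xi_1,\dots,\xi_m)$ in $\mathbb R^{L+2}$ satisfying Assumption A, with the following property. For all these inputs and all $\phi\in\Phi_\varepsilon$, the network is collapsed by*

1. *a fixed periodic schedule of single samples that visits every sample;*
2. *with positive probability, i.i.d. sampling from a fixed distribution that charges every sample.*

*In both cases $Z^{x_t^L(\xi_1)}$ and $Z^{x_t^L(\xi_2)}$ tend to zero geometrically in mean square.*

For $\phi=\phi_\varepsilon$ the minimum loss is zero (Appendix D), while the limiting loss is $y^2$. The smallest eigenvalue of the last-layer Gram matrix also decays geometrically. Its positivity therefore cannot be improved to a lower bound that is uniform in time, or even subexponential in time.

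The sampling distribution in Theorem 1 is not uniform, and the probability we obtain is small. Both restrictions disappear if we adjust the width-independent constants of $\mu$P.

**Theorem 2.** *Fix $L\ge2$. There is $\varepsilon>0$ such that, for all $\eta,\gamma>0$, there are $\sigma>0$ and a nonempty open set of two-sample datasets in $\mathbb R^2\times(0,\infty)$ with the following property. Multiply $W_0^L$ and $a_0$ by $\sigma$, and let $\phi\in\Phi_\varepsilon$. Then uniform i.i.d. sampling collapses the network with probability at least $1-\gamma$.*

These two constructions use large labels. The next one fixes the data first and allows arbitrarily small learning rates.

Call a dataset *balanced* if it consists of pairs $(\xi_i,y_i),(-\xi_i,-y_i)$, for $i\le k$, with distinct nonzero inputs, such that
$$\sum_i y_i\xi_i=0\qquad\text{and}\qquad\sum_i y_i^2\xi_i\xi_i^\top\text{ is a positive multiple of }I.$$
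One example is a parity of odd degree at least three on $\{\pm1\}^d$. Another is generated by the samples $(e_j,1)$ and $(2e_j,-\frac12)$ for $j\le d$. An *epoch schedule* uses the pairs as minibatches and visits each once per epoch. The order may change arbitrarily between epochs.

**Theorem 3.** *Let $L=2$, use the standard initialization, and fix a balanced dataset with $d\ge50$. For every sufficiently small $\eta>0$ there are $\varepsilon,c>0$ such that the following holds for every epoch schedule and every $\phi\in\Phi_\varepsilon$ with $\phi(x)-x$ even.*

1. *The schedule collapses the network.*
2. *If each of the $2k$ inputs is moved by at most $\varrho\le c$, then $\mathring{\mathcal L}_t\ge\frac12\mathring{\mathcal L}_0$ for all $t\le c/\varrho$.*

Antipodal inputs violate Assumption A, but generic perturbations of them satisfy it. Part 2 thus gives a lower bound within the hypotheses of Chen et al.

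**Corollary 4.** *In Theorem 3, take $\phi=\phi_\varepsilon$. There is a neighbourhood of the inputs on which the initial tangent kernel and the initial last-layer Gram matrix are uniformly positive definite. On this neighbourhood, infinite-width NTP with the same learning rate and schedule converges to zero loss at a uniform geometric rate. Among the inputs in it that satisfy Assumption A, the number of steps that $\mu$P needs to halve the loss is unbounded.*

Finally, we record what convergence does imply.

**Proposition 5.** *Let $\phi'$ and $\phi''$ be bounded. Suppose that a single-sample schedule visits every sample infinitely often and that the infinite-width weights converge. Then for each $i$, either $\mathring f_t(\xi_i)\to y_i$, or $Z^{x_t^L(\xi_i)}\to0$ in mean square. If $\phi$ has no zero, as for the sigmoid, the limit is a global minimum.*

## 5 Key Techniques and Analysis

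This section is an overview. The proofs are in the appendices.

### 5.1 Technical Challenges

1. **Gaussian tails.** Second derivatives of $f$ multiply coordinatewise by $a\odot\phi''(h^L)$, which is unbounded as $n\to\infty$. Standard local stability theorems therefore give a basin that depends on the width.
2. **Independent features.** When the features entering the last layer are independent, the average linearized step at a collapsed state has an eigenvalue larger than one.
3. **Distance from initialization.** The standard initialization is far from any collapsed state, and all layers move by order one on the way.

### 5.2 A Width-Independent Trap

We track a vector $z$ made of the readout and suitable last-layer pre-activations. For $\phi\in\Phi_\varepsilon$, each update is $O(\|z\|)$, and the nonlinearity contributes $O(\varepsilon\|z\|)$. These estimates use only $\phi'$, so the tails play no role. If $z$ contracts, the remaining motion is summable, and the parameters stay where the estimates hold.

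### 5.3 A Vanishing Product of Steps

When the lower layers are much larger than the top two, a step acts on $z$ approximately by a $3\times3$ matrix. We find two linearly independent features for which a finite product of these matrices is exactly zero. A random schedule contains this product with positive frequency, which outweighs the growth caused by all other steps. For Theorem 1, a short sequence of samples with label zero first enlarges the lower layers.

### 5.4 A Budget for Small Steps

On balanced data, the first-order terms of an epoch cancel for the linear network. The second-order terms show that the squared steps of the hidden layers are paid for by the decrease of $\|a\|^2$, which starts at one. In dimension $d\ge50$, this budget is too small to make the first layer singular. The first layer then supplies a spectral gap that makes $z$ contract.

## 6 Conclusion and Future Work

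Linear independence at all finite times does not make the limits of SGD globally optimal under $\mu$P. Even at small learning rates, $\mu$P can be arbitrarily slower than NTP on the same data. Three questions remain open here: whether full-batch descent can converge to positive loss, whether collapse occurs for $\tanh$ or SiLU, and whether Theorem 3 extends to greater depth.

## A Width-Independent Estimates

The *linear network* is the network with $\phi(x)=x$.

**Lemma A.1.** *Let $\phi\in\Phi_\varepsilon$. On any set where $\|W^l\|$, $\|a\|$ and $|\xi|$ are bounded:*

- *the features are Lipschitz in $(\theta,\xi)$;*
- *the features, $f$ and $\nabla f$ are within $O(\varepsilon)$ of those of the linear network;*
- *$b^l$ is within $O(\varepsilon\|a\|)$ of its linear counterpart.*

*Consequently, for fixed $T$, the first $T$ iterates on data perturbed by $\varrho\le1$ are within $O(\varepsilon+\varrho)$ of the linear network's iterates on the unperturbed data.*

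*Proof.* The three claims follow by induction over layers from $|\phi'|\le2$, $|\phi(x)-x|\le\varepsilon|x|$ and $|\phi'-1|\le\varepsilon$. For the last statement, both trajectories stay in a bounded set for $T$ steps. On that set, the two update maps differ by $O(\varepsilon)$. The linear network's update is a sum of bounded multilinear maps, so it is Lipschitz there in the parameters and the data. Induction on $t$ finishes the proof. ∎

**Proof of Proposition 5.** The Lipschitz property of the features needs only bounded $\phi'$, and it passes to infinite width. Hence $Z^{h_t^L(\xi_i)}$ converges in mean square to some $Z$, and $\mathring f_t(\xi_i)-y_i$ converges to some $\chi$. Along the steps that use sample $i$, the readout update converges to $-\eta\chi\phi(Z)$. This must vanish because the weights converge. Thus $\chi=0$, or $\phi(Z)=0$ almost surely. ∎

## B Proof of Theorems 1 and 2

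Replacing $(\xi,y,\phi)$ by $(\sqrt\eta\,\xi,\ \sqrt\eta\,y,\ \sqrt\eta\,\phi(\cdot/\sqrt\eta))$ and the learning rate by $1$ leaves the parameter trajectory unchanged. It also preserves $\Phi_\varepsilon$. We therefore take $\eta=1$, and start with three lemmas.

**Lemma B.1 (A vanishing product).** *There are linearly independent $u_1,u_2\in\mathbb R^2$, with Gram matrix $G$, and a finite word $\omega$ in the letters $1,2$, such that the maps*
$$T_i(a,h_1,h_2)=(a+h_i,\ h_1+G_{1i}a,\ h_2+G_{2i}a)$$
*compose to zero along $\omega$.*

*Proof.* Take $u_1=(1,0)$ and $u_2=(-1-\tau,w)$ with $\tau,w>0$. The substitution $h_j=\langle v,u_j\rangle$ conjugates $T_i$ to
$$M_i(a,v)=(a+\langle v,u_i\rangle,\ v+au_i).$$
We have $M_1=EE^\top$, where $E$ has columns $(1,1,0)$ and $(0,0,1)$. Put $N_j=E^\top M_2^jE$. Using $(M_2-I)^3=|u_2|^2(M_2-I)$, we compute
$$N_0=\begin{pmatrix}2&0\\0&1\end{pmatrix},\quad N_1=\begin{pmatrix}-2\tau&w\\w&1\end{pmatrix},\quad N_3=\begin{pmatrix}(1-2\tau)w^2-2\tau^3&w(1-\tau+\tau^2+w^2)\\ w(1-\tau+\tau^2+w^2)&1+3w^2\end{pmatrix},$$
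$$\det N_3=(1-4\tau-2\tau^2)w^4-w^6-\tau^2(1+\tau)(3+\tau)w^2-2\tau^3 .$$

Set $\tau=\nu^2$ and $w^2=\nu^3\Sigma$. Then $\nu^{-6}\det N_3$ is a polynomial in $(\nu,\Sigma)$ that equals $\Sigma^2-2$ at $\nu=0$. The implicit function theorem gives a continuous function $\Sigma(\nu)>0$ on some interval $[0,\nu_0]$ along which $N_3$ is singular.

On this curve, $N_3=(1+3w^2)vv^\top$ with $v=(v_1,1)$. Here $v_1>0$ for $\nu>0$, and $v_1\to0$ as $\nu\to0$. Moreover,
$$v^\top N_0^kN_1N_0^kv=1+2^{k+1}wv_1-2\tau4^kv_1^2 .$$
Choose $k$ so that this is negative at $\nu_0$. It tends to $1$ as $\nu\to0$, so it vanishes at some $\nu>0$. At that value,
$$M_1M_2^3M_1^{k+1}M_2M_1^{k+1}M_2^3M_1=E\,N_3N_0^kN_1N_0^kN_3\,E^\top=0 .\qquad∎$$

Fix $G$ and $\omega$. Call a state $\theta_\star$ *$(K,\kappa)$-bottom-heavy* if there are positive scales $s,\lambda_1,\dots,\lambda_{L-1}$, with product $\Lambda=\lambda_1\cdots\lambda_{L-1}$, such that for $l<L$ and $i=1,2$:

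- (a) $\|W^l\|\le K\lambda_l$, $\ \|W^L\|\le Ks$, $\ \|a\|\le Ks$, and $s\le\kappa\lambda_l$;
- (b) $\Lambda|y_i\xi_i|\le K$ and $s\le\kappa|y_i|$;
- (c) the Gram matrix of the two vectors $y_iW^{L-1}\cdots W^1\xi_i$ is within $\kappa$ of $G$.

Define $z=(a,\ y_1h^L(\xi_1),\ y_2h^L(\xi_2))\in H^3$.

**Lemma B.2 (One step).** *There is $C=C(K,L)$ with the following property. Let $\theta_\star$ be $(K,\kappa)$-bottom-heavy, let $1\le R\le1/\kappa$, and let $\phi\in\Phi_\varepsilon$. Then $\|z(\theta_\star)\|\le Cs$. If $\|\theta-\theta_\star\|\le Rs$, a step from $\theta$ to $\theta'$ on sample $i\in\{1,2\}$ satisfies*
$$\|\theta'-\theta\|\le C\|z\|,\qquad\|z'-T_iz\|\le C(\varepsilon+R\kappa)\|z\|.$$

*Proof.* At $\theta$ we have $\|W^l\|=O(\lambda_l)$ for $l<L$, and $\|W^L\|+\|a\|=O(Rs)$. Let $\hat u_j=y_jx^{L-1}(\xi_j)$, so that $z=(a,W^L\hat u_1,W^L\hat u_2)$. By (b), $\|\hat u_j\|=O(1)$, which gives the bound on $z(\theta_\star)$.

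Since $\|W^l-W^l_\star\|\le R\kappa\lambda_l$ and $|\phi(x)-x|\le\varepsilon|x|$, condition (c) gives
$$\langle\hat u_i,\hat u_j\rangle=G_{ij}+O(\varepsilon+R\kappa).$$
Also $f(\xi_i)/y_i=O(R^2s^2/y_i^2)=O(R\kappa)$. The top two layers therefore change by
$$\delta a=W^L\hat u_i+O\big((\varepsilon+R\kappa)\|z\|\big),\qquad\delta W^L=a\otimes\hat u_i+O\big((\varepsilon+R\kappa)\|z\|\big).$$
For $l<L$,
$$\|\delta W^l\|_F=O\big(|y_i\xi_i|\,\|a\|\,Rs\,\Lambda/\lambda_l\big)=O(\|a\|).$$
This proves the first inequality. It also shows that the updated lower layers still have norms $O(\lambda_l)$. Hence $\|\delta\hat u_j\|=O(\|a\|/\min_l\lambda_l)$, and $\|(W^L+\delta W^L)\delta\hat u_j\|=O(R\kappa\|a\|)$. Substituting these estimates into $z'$ proves the second inequality. ∎

**Lemma B.3 (Enlarging the lower layers).** *Let $d=L+2$ and $m=d+2$. There is $K=K(L)$ such that for every $\kappa>0$ there is a dataset in $\mathbb R^d$, with labels $(y,y,0,\dots,0)$, that has the following property. For large $n$, the linear network with standard initialization is $(K,\kappa)$-bottom-heavy after processing samples $1,3,4,\dots,m$. The scales do not depend on $n$.*

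*Proof.* For large $M$, put $\lambda_l=M^{2^{L+1-l}}$ for $1\le l\le L+1$, and put $s=\lambda_L=M^2$ and $\delta=1/\Lambda$. Then
$$\lambda_{l-1}=\lambda_l^2,\qquad\lambda_l=M\lambda_{l+1}\cdots\lambda_{L+1}.$$
Below, $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$, with $n$ large depending on $M$.

**Step 1: an ideal trajectory.** Start from any $\theta^{(0)}=\theta_0+O(\delta)$, and set
$$\theta^{(j)}=\theta^{(j-1)}+M\nabla f(e_j;\theta^{(j-1)}),\qquad j=1,\dots,d.$$
Let $g_j^0=e_j$ and $g_j^l=W_0^lg_j^{l-1}$. In each layer these vectors are asymptotically orthonormal, so their Gram matrix is $I+O(\delta)$ for large $n$. Let $x_j^l$ be the feature of $e_j$ at $\theta^{(j-1)}$. Let $b_j^l$ be the backward vector at $\theta^{(j)}$, which does not depend on the input.

We claim, by induction on $j$, that
$$x_j^l=g_j^l+O(\delta\lambda_2\cdots\lambda_l),\tag{1}$$
and that $\|W^l\|=O(\lambda_l)$ and $\|a\|=O(M)$ at $\theta^{(j)}$. The norm bounds hold for $j=0$, and they imply $M\|b_j^l\|=O(\lambda_l)$.

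For $l=1$, (1) holds because steps $1,\dots,j-1$ do not change $W^1e_j$. For $l\ge2$,
$$x_j^l=(W_0^l+O(\delta))x_j^{l-1}+\sum_{i<j}Mb_{i-1}^l\langle x_i^{l-1},x_j^{l-1}\rangle .$$
The inner products are $O(\delta\lambda_2\cdots\lambda_{l-1})$, which proves (1). The error in (1) is at most $O(\lambda_L/\lambda_1)=o(1)$, so the norm bounds follow at $\theta^{(j)}$.

**Step 2: the leading order has rank at least two.** Let $J_l:\mathbb R^d\to H$ send $e_i$ to $g_i^l$, and let $J_0=I$. By (1), at $\theta^{(j)}$,
$$\frac aM=\sum_{i\le j}g_i^L+o(1),\qquad\frac{W^l}{\lambda_l}=\sum_{i\le j}\frac{Mb_{i-1}^l}{\lambda_l}\otimes g_i^{l-1}+o(1).$$
Downward induction on $l$ gives $Mb_j^l/\lambda_l=J_lv_j^l+o(1)$, where
$$v_j^L=e_1+\dots+e_j,\qquad v_j^{l-1}=\sum_{i\le j}\langle v_{i-1}^l,v_j^l\rangle e_i .$$
The same induction shows that coordinate $i$ of $v_j^l$ is positive for $L+1-l\le i\le j$, and zero otherwise.

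Define $V_le_i=v_{i-1}^l$ and $V=V_{L-1}\cdots V_1$. At $\theta^{(d)}$,
$$W^{L-1}\cdots W^1/\Lambda=J_{L-1}V+o(1).$$
The last nonzero coordinate of $V_le_i$ is $i-1$ when $i\ge L+2-l$, and $V_le_i=0$ otherwise. So the last nonzero coordinates of $Ve_{L+1}$ and $Ve_{L+2}$ are $2$ and $3$, and these two vectors are independent.

Choose $p_1$ proportional to $e_{L+1}$, and then $p_2$, so that $\langle Vp_i,Vp_j\rangle=G_{ij}$. Take $y=2M^2/\kappa$ and $\xi_i=p_i/(y\Lambda)$ for $i=1,2$. For large $M$, every state within distance $1$ of $\theta^{(d)}$ is $(K,\kappa)$-bottom-heavy, with $K$ depending only on $L$.

The argument also applies when each $e_j$ is replaced by $De_j$, for a diagonal sign matrix $D$. We then replace $p_i$ by $D_{L+1,L+1}Dp_i$. This leaves $p_1$ unchanged, so $\xi_1$ can be fixed before $D$ is chosen.

**Step 3: realizing the trajectory by SGD.** Up to an error that vanishes as $n\to\infty$, the step on sample $1$ adds $\nabla f(\zeta_0)$ to $\theta_0$, where $\zeta_0=\delta p_1$. This is an admissible $\theta^{(0)}$.

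After steps $\theta\mapsto\theta+\nabla f(\zeta_i)$ for $i=0,\dots,j$, the infinite-width network computes a linear function $\langle\beta_j,\cdot\rangle$. The vector $\beta_j$ is a polynomial in $\zeta_0,\dots,\zeta_j$, because it is a pointwise limit of polynomials of bounded degree. Taylor expansion gives
$$\langle\beta_0,\zeta_0\rangle=\lim_n\|\nabla f(\zeta_0;\theta_0)\|^2+O(\delta^3)\ge|\zeta_0|^2-O(\delta^3),$$
so $\beta_0\ne0$.

Given $\beta_{j-1}\ne0$, choose the sign $D_{jj}$ so that $\langle\beta_{j-1},De_j\rangle\le0$. Every neighbourhood of $MDe_j$ contains a nonempty open set of vectors $\zeta_j$ with $\langle\beta_{j-1},\zeta_j\rangle<0$. The polynomial $\zeta_j\mapsto\beta_j$ is nonzero at the origin, so we can choose $\zeta_j$ in this set with $\beta_j\neq0$. Put
$$\xi_{j+2}=\zeta_j\big/\sqrt{-\langle\beta_{j-1},\zeta_j\rangle},\qquad y_{j+2}=0 .$$
The SGD step on this sample adds $-f(\xi_{j+2})\nabla f(\xi_{j+2})$. This equals $\nabla f(\zeta_j)$ up to an error that vanishes as $n\to\infty$.

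For fixed $M$, the final state is Lipschitz in the $\zeta_j$, uniformly in $n$. If the neighbourhoods are small enough, the final SGD iterate is therefore within distance $1$ of $\theta^{(d)}$. ∎

**The trapping argument.** Fix $K$, let $C$ be as in Lemma B.2, and let $\ell$ be the length of $\omega$. In the ball $\|\theta-\theta_\star\|\le Rs$, a step on sample $1$ or $2$ multiplies $\|z\|$ by at most some $C_1=C_1(K,L)\ge1$. Choose $q\in(0,\frac12]$ with
$$2^{-\ell}\log q+\ell\log C_1<0.\tag{2}$$
By Lemmas B.1 and B.2, the word $\omega$ multiplies $\|z\|$ by at most $\ell C_1^{\ell-1}C(\varepsilon+R\kappa)$. This is at most $q$ whenever $\varepsilon+R\kappa\le c_0$, for some $c_0=c_0(K,L)\in(0,1)$.

For a given schedule, designate some disjoint occurrences of $\omega$. Let $\pi_t$ be the product of the bounds for the first $t$ steps, counting each completed designated occurrence as $q$. As long as the earlier iterates lie in the ball, $\|z_t\|\le\pi_t\|z_0\|$. If the resulting bounds on the step lengths sum to at most $Rs$, induction on $t$ shows that the iterates never leave the ball. Geometric decay of $\pi_t$ then gives collapse.

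**Proof of Theorem 2.** Take $y_1,y_2>1$, take $y_i\xi_i$ close enough to $u_i$, and let $\sigma\le\kappa$. For large $n$, the initialization is $(K,\kappa)$-bottom-heavy with $\lambda_l=1$, $s=\sigma$ and an absolute constant $K$.

Cut the schedule into blocks of length $\ell$, and designate those equal to $\omega$. By (2) and the strong law of large numbers, $\pi_t$ decays geometrically almost surely. Choose $Q$ such that $\sum_t\pi_t\le Q$ with probability at least $1-\gamma$. On this event, the bounds on the step lengths sum to at most $C^2Qs$. It suffices to take $R=C^2Q+1$, $\varepsilon=c_0/2$ and $\kappa=c_0/(2R)$. ∎

**Proof of Theorem 1.** Let $K$ be twice the constant of Lemma B.3. Put
$$Q_0=2\ell C_1^\ell,\qquad R=C^2Q_0+1,\qquad\kappa=c_0/(2R).$$
Take the dataset that Lemma B.3 gives for $\kappa/2$. By Lemma A.1, there are $\varepsilon\le c_0/2$ and a bounded neighbourhood of its inputs such that, for all $\phi\in\Phi_\varepsilon$, the state $\theta_\star$ after samples $1,3,\dots,m$ is $(K,\kappa)$-bottom-heavy. Intersect this neighbourhood with the open dense set of Assumption A.

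From $\theta_\star$, run $N$ copies of $\omega$. Here $\sum_t\pi_t\le Q_0$. The parameters therefore move by at most $(R-1)s$, and at the end $\|z\|\le Cq^Ns$.

In the ball, a step on a sample with label zero has length $|f|\,\|\nabla f\|=O(\|a\|)$, and $z$ is Lipschitz on bounded sets. So there is $C_2\ge\max(C,C_1)$, independent of $N$, such that these steps satisfy
$$\|\theta'-\theta\|\le C_2\|z\|,\qquad\|z'\|\le C_2\|z\|.$$
Restart $\pi_t$ after the $N$ copies, and count these steps with the factor $C_2$.

Suppose that on the rest of the schedule $\pi_t$ decays geometrically and $\sum_t\pi_t\le Q_1$, with $Q_1$ independent of $N$. The remaining motion is then at most $C_2Q_1Cq^Ns$, which is at most $s$ for large $N$. Collapse follows, and $\|x_t^L(\xi_i)\|\le2\|z_t\|/y$ for $i=1,2$. It remains to check the supposition in the two cases.

1. *Periodic schedule.* Use the period $(1,3,\dots,m,\omega^N)$. For large $N$, one period has factor at most $C_2^{d+1}q^N\le\frac12$. We may take $Q_1=2(d+1+Q_0)C_2^{d+1}$.
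2. *Independent sampling.* Give each sample with label zero probability $p$, and split the rest equally between samples $1$ and $2$. By (2), the expected logarithm of the factor of a block of length $\ell$ is negative for small $p>0$. So the supposition holds with probability at least $\frac12$, for some $Q_1$. Independently, the schedule begins with $(1,3,\dots,m,\omega^N)$ with positive probability. ∎

## C Proof of Theorem 3 and Corollary 4

Write $\theta=(U,W,a)$, $z=(a,WU)$ and $\zeta_i=2y_i\xi_i$. Then $\sum_i\zeta_i=0$, and $\sum_i\zeta_i\zeta_i^\top=\alpha I$ for some $\alpha>0$. Unless stated otherwise, constants depend only on the dataset. We write $o(1)$ for quantities that vanish as $\eta\to0$ and $n\to\infty$, uniformly in time and in the schedule. Steps 1 and 2 concern the linear network.

**Step 1: the budget.** Consider an epoch that starts at $\theta$ with $\|U\|,\|W\|,\|a\|\le3$, and number the pairs in the order used. Let $\theta_{(i)}$ be the state before step $i$, and let $f_i=f(\xi_i;\theta_{(i)})$. The step is
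$$\Delta_i=(\Delta_i^U,\Delta_i^W,\Delta_i^a)=2\eta(y_i-f_i)\nabla f(\xi_i;\theta_{(i)}).$$
Put
$$F^2=\sum_if_i^2,\qquad\Gamma^2=\sum_i\|\nabla f(\zeta_i;\theta)\|^2=\alpha\big(d\|W^*a\|^2+\|a\|^2\|U\|_F^2+\|WU\|_F^2\big).$$
Both are bounded. Since $\|\nabla f(\xi_i;\theta)\|=O(\Gamma)$ and $\nabla f$ is Lipschitz, induction on $i$ gives $\Delta_i=O(\eta\Gamma)$, and then
$$\Delta_i=\eta\nabla f(\zeta_i;\theta)+O\big(\eta(F+\eta)\Gamma\big).\tag{3}$$
Let $e=\eta^2(F+\eta)\Gamma^2$. Since $\Gamma$ is bounded, the AM–GM inequality gives $e=O(\sqrt\eta)(\eta^2\Gamma^2+\eta F^2)$. By (3), $\sum_i\|\Delta_i\|^2=\eta^2\Gamma^2+O(e)$.

Because $f$ is linear in each layer, the epoch changes $\|a\|^2$ by $S+\sum_i\|\Delta_i^a\|^2$ and changes $\|U\|_F^2$ by $S+\sum_i\|\Delta_i^U\|_F^2$, where
$$S=4\eta\sum_i(y_i-f_i)f_i=2\eta\sum_if(\zeta_i;\theta_{(i)})-4\eta F^2 .$$
Expand $f(\zeta_i;\theta_{(i)})$ around $\theta$ using (3). Since $\sum_i\zeta_i=0$, we have at $\theta$ both $\sum_if(\zeta_i)=0$ and $2\sum_{j<i}\langle\nabla f(\zeta_i),\nabla f(\zeta_j)\rangle=-\Gamma^2$. Therefore
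$$S=-\eta^2\Gamma^2-4\eta F^2+O(e).$$
For small $\eta$, the epoch thus decreases $\|a\|^2+\|U\|_F^2$ by at least $\frac12(\eta^2\Gamma^2+\eta F^2)$. As long as the norm bounds hold at the start of each epoch, summing over epochs gives
$$\sum\eta^2\Gamma^2=O(1),\qquad\sum e=o(1).\tag{4}$$
Summing the changes of $\|a\|^2$ alone gives, at the end of each epoch,
$$\|a\|^2+\sum_{\text{past steps}}\big(\|\Delta^W\|_F^2+\|\Delta^U\|_F^2\big)\le1+o(1).\tag{5}$$

In each step, the first-order changes of $WW^*-a\otimes a$ and of $UU^*-W^*W$ cancel. With $\mathcal E=\sum(\Delta^W)^*\Delta^W$, we obtain the exact identities
$$WW^*=W_0W_0^*-a_0\otimes a_0+a\otimes a+\sum\big(\Delta^W(\Delta^W)^*-\Delta^a\otimes\Delta^a\big),$$
$$UU^*=U_0U_0^*-W_0^*W_0+W^*W-\mathcal E+\sum\Delta^U(\Delta^U)^*.\tag{6}$$
Together with (5), they give $\|W\|^2\le5+o(1)$ and $\|U\|^2\le7+o(1)$. The norm bounds therefore hold at the start of every epoch.

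**Step 2: the first layer stays injective.** Let $A=W_0^*W_0$. By independence and the Marchenko–Pastur moments, $U_0^*A^jU_0$ tends to $I,I,2I,5I$ for $j=0,1,2,3$. For $P=(I-A/3)U_0$, this gives
$$P^*P\to\tfrac59I,\qquad P^*(U_0U_0^*-A)P\to\tfrac29I .$$
By (6), every unit vector $v$ in the $d$-dimensional range of $P$ satisfies
$$\langle v,UU^*v\rangle\ge\tfrac25-\langle v,\mathcal Ev\rangle-o(1).\tag{7}$$
By (5), $\operatorname{tr}\mathcal E\le1+o(1)$. Summing (7) over an orthonormal basis of this range, and using $d\ge50$, gives $\|U\|_F^2\ge19-o(1)$ at the start of every epoch.

By (3), one epoch contributes $\eta^2\alpha\|a\|^2UU^*$ to $\mathcal E$, up to $O(e)$ in trace norm. The operator norm of this main term is at most $\frac7{19}+o(1)$ times its trace. Summing over epochs and using (4), we get $\|\mathcal E\|\le\frac7{19}+o(1)$. Since $\frac25-\frac7{19}>\frac1{40}$, (7) and the min–max principle yield $U^*U\succeq I/40$ at the start of every epoch.

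We also have $\Gamma^2\ge\alpha\|z\|^2$. By (4), for each $r>0$, one of the first $1+O(\eta^{-2}r^{-2})$ epochs starts with $\|z\|\le r$.

Now return to $\phi\in\Phi_\varepsilon$, with inputs perturbed by $\varrho\ge0$. Suppose $\varepsilon$ and $\varrho$ are small in terms of $\eta$ and $r$. By Lemma A.1, that same epoch starts, at a bounded time $t_\star$, from a state $\theta_\star$ with
$$\|z\|\le2r,\qquad U^*U\succeq I/50,\qquad\|U\|,\|W\|\le3 .$$

**Step 3: contraction for the nonlinear network.** Suppose $\|\theta-\theta_\star\|\le r_1$ and $\|z\|\le r_1$, where $r_1\le1$. Because $\phi(x)-x$ is even,
$$h^2(\xi)-h^2(-\xi)=2WU\xi,\qquad\text{so}\qquad x^2(\xi)-x^2(-\xi)=2WU\xi+O(\varepsilon\|z\|).$$
Perturbing the inputs changes these features by $O(\varrho)$. By Lemma A.1, $\|x^2\|=O(\|z\|+\varepsilon)$, so the terms $f\nabla f$ in the update are $O((\varepsilon+r_1)\|z\|)$. Using Lemma A.1 for the backward vectors as well, the step on pair $i$ is
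$$(\delta U,\delta W,\delta a)=\eta\,(W^*a\otimes\zeta_i,\ a\otimes U\zeta_i,\ WU\zeta_i)+O(\eta\beta),\qquad\beta=(\varepsilon+r_1)\|z\|+\varrho .$$
It follows that $z'=(I+\eta A_i)z+O(\eta\beta)$, where
$$A_i(a,Y)=\big(Y\zeta_i,\ \Theta(a\otimes\zeta_i)\big),\qquad\Theta(Y)=YU_\star^*U_\star+W_\star W_\star^*Y .$$

The operator $\Theta$ is self-adjoint with spectrum in $[\frac1{50},18]$. Hence $\|(a,Y)\|_\star^2=\|a\|^2+\langle Y,\Theta^{-1}Y\rangle_F$ defines an equivalent Hilbert norm. Each $A_i$ is self-adjoint for it, because
$$\langle A_i(a,Y),(a',Y')\rangle_\star=\langle Y\zeta_i,a'\rangle+\langle a,Y'\zeta_i\rangle .$$
Since $\sum_iA_i=0$, for any order of the factors,
$$\Big\|\prod_i(I+\eta A_i)z\Big\|_\star^2=\|z\|_\star^2-\eta^2\sum_i\|A_iz\|_\star^2+O(\eta^3\|z\|^2).$$
Furthermore, $\sum_i\|A_iz\|_\star^2\ge\alpha\|Y\|_F^2+\alpha d\|a\|^2/50$.

Take $r_1$ to be a small constant times $\eta$, and take $\varepsilon\le r_1$. For small $\eta$, each epoch then satisfies
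$$\|z'\|_\star\le(1-c_1\eta^2)\|z\|_\star+O(\eta\varrho)$$
for some $c_1>0$. While the two conditions of this step hold, we therefore have $\|z\|=O\big(r(1-c_1\eta^2)^j+\varrho/\eta\big)$ in the $j$th epoch after $t_\star$. Each step has length $O(\eta(\|z\|+\varrho))$, so
$$\|\theta_t-\theta_\star\|=O\big(r/\eta+\varrho(t-t_\star)\big).$$
Choose $r$ to be a small constant times $\eta r_1$, and then choose $\varepsilon$ and $\varrho$ small enough. By induction on $t$, both conditions persist for all $t\le c/\varrho$, with $c$ depending on $\eta$. When $\varrho=0$ they persist forever, which proves part 1.

**Step 4: the loss.** For $t\le c/\varrho$, all layer norms are at most $4$. By Lemma A.1, the outputs are within $O(\varepsilon+\varrho)$ of a linear function of the unperturbed inputs. The label vector is orthogonal to every such function. Hence $\mathring{\mathcal L}_t\ge\mathring{\mathcal L}_0-O(\varepsilon+\varrho)$, which proves part 2. ∎

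**Proof of Corollary 4.** By Appendix D, the initial last-layer Gram matrix is positive definite on the balanced dataset. By continuity, it is at least $\lambda I$ on a neighbourhood, for some $\lambda>0$. The tangent kernel matrix $\mathsf K$ dominates it. Moreover, $\|\mathsf K\|$ is bounded uniformly in $\varepsilon$, so $\eta\|\mathsf K\|\le1$ for small $\eta$.

Under infinite-width NTP, the residual vector evolves by $v\mapsto v-\eta\mathsf KP_{\mathcal B}v$, where $P_{\mathcal B}$ projects onto the coordinates of the batch (Jacot et al., 2018; Yang & Hu, 2021). Each step decreases $v^\top\mathsf K^{-1}v$ by at least $\eta|P_{\mathcal B}v|^2$. An epoch covers all coordinates, so it decreases this quantity strictly unless $v=0$. The set $\{\lambda I\preceq\mathsf K\preceq I/\eta\}$ is compact and there are finitely many orders, so the contraction factor is uniform.

Inputs satisfying Assumption A exist within every distance $\varrho>0$ of the balanced dataset. On them, Theorem 3 shows that $\mu$P needs more than $c/\varrho$ steps to bring the loss below half its initial value. ∎

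## D The Activation $\phi_\varepsilon$ Has the GOOD Property

**Assumption B.** The function $\phi_\varepsilon$ is an increasing analytic bijection with $\phi_\varepsilon'=1+\varepsilon\sin x$. The conditions on derivatives and level sets follow.

If $\sum_ia_i\phi_\varepsilon(b_ix+c_i)$ is constant, differentiating twice gives $\sum_ia_ib_i^2\cos(b_ix+c_i)=0$. Sinusoids with distinct positive frequencies are linearly independent, so every $a_ib_i$ vanishes.

If $(r_1+\phi_\varepsilon)(r_2+\phi_\varepsilon')$ is almost everywhere constant, then it is constant by continuity. The first factor has exactly one zero, so the constant is zero. This forces $\phi_\varepsilon'$ to be constant, a contradiction.

**Zero loss is attainable.** Let $v_1,\dots,v_m$ be nonzero vectors in a Euclidean space with $v_i\ne\pm v_j$ for $i\neq j$, and let $g$ be standard Gaussian. Then the variables $\phi_\varepsilon(\langle g,v_i\rangle)$ are linearly independent. Indeed, an almost sure linear relation holds everywhere by continuity. Restricting it to a line on which the $|\langle g,v_i\rangle|$ are distinct and nonzero contradicts the GOOD property.

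At initialization, the pre-activations of each layer are centered Gaussian variables whose covariance is the Gram matrix of the previous layer's features. The inputs in Theorems 1 and 2 are nonzero and satisfy $\xi_i\ne\pm\xi_j$. The observation therefore applies layer by layer.

For a balanced dataset, consider the first-layer features $\phi_\varepsilon(\langle g,\xi\rangle)$. They have positive means and distinct odd parts $\langle g,\xi\rangle$. So they are nonzero, and no two agree up to sign. The observation then applies to the second layer.

In every case the initial last-layer Gram matrix is positive definite. A change of the readout alone therefore interpolates any labels.
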